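# Subcube Collapse in Non-Contrastive Self-Supervised Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

CPLearn assigns a batch of $n$ embeddings in dimension $f$ to a frozen dictionary of $c$ random sign vectors. Its guarantees against collapse need at least one sample per code, yet its best reported results use far more codes than samples. We ask what the loss selects in that regime, and find that a large dictionary can cause dimensional collapse. Let $n\le f$ be a power of two, with a low temperature and a moderate invariance weight. Once $c$ exceeds $nf$ by logarithmic factors, every global minimizer encodes a partition of the Boolean cube into subcubes. Each embedding then concentrates on $\log_2 n$ coordinates, and the effective dimension of the batch is at most $(\frac12+o(1))\log_2^2 n$. For normalized embeddings the threshold is sharp up to logarithms: below it, minimizers are nearly orthogonal sums of codes. We also solve the infinite-dictionary problem with random minibatches, for the tanh projector and reverse KL loss, at every temperature. Its optimum is attained on logarithmically many coordinates.

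## 1 Introduction

Non-contrastive self-supervised learning (SSL) must keep embeddings from concentrating on a few points or directions. CPLearn (Sansone et al., 2024) addresses this with a softmax over frozen random sign vectors, called codes, and a loss that matches the average assignment to a uniform prior. Its analysis concludes that each optimal embedding aligns with one code and that the embedding covariance is the identity. Large dictionaries are recommended as protection against dimensional collapse.

That analysis assigns $n/c$ samples to each code, which is impossible when $c>n$. The main experiments use $n=64$ and $c=16384$. To match the prior, each sample must then cover 256 codes using a single vector in $\mathbb R^f$. Which embeddings can do this?

In this work, we show that the answer changes when the number of codes per sample passes the dimension. A softmax can be flat on a small set of codes by pointing towards their sum. It can be flat on a large set, and vanish elsewhere, only by fixing a few signs and ignoring the other coordinates. We call the resulting failure mode *subcube collapse*.

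Our contributions are the following:

- For large dictionaries and low temperatures, we prove that every global minimizer encodes a subcube partition. The result covers both losses and both activations of CPLearn.
- We deduce a bound on the effective dimension that does not depend on $f$.
- We show that smaller dictionaries give nearly orthogonal embeddings, which locates the transition at $c\approx nf$ for $n\le f$.
- For the tanh projector in the infinite-dictionary limit, we obtain exact results at every temperature, including for random minibatches.

We discuss earlier work in §2 and state the results in §3. In §4 we compare their assumptions with the published experiments, and §5 concludes. The longer proofs are in the appendices.

## 2 Related Work

**Optimal embeddings in SSL.** With unconstrained features, contrastive losses favor uniformity on the sphere (Wang & Isola, 2020). Several SSL losses select regular simplices (Dubois et al., 2022; Koromilas et al., 2024), and recent work on neural collapse treats more classes than dimensions (Alcala et al., 2026). Jing et al. (2022) trace dimensional collapse to strong augmentations and to implicit regularization. The collapse studied here arises at the global optimum even with perfect invariance. The closest work is Sansone et al. (2024). Their embedding theorem, for $c=f$ orthogonal codes, is consistent with our results, but its proposed extension to arbitrarily large random dictionaries is not. We know of no earlier description of the minimizers for $c>n$.

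**Information-based clustering.** Combining confident assignments with a uniform marginal goes back to Bridle et al. (1991), and Assran et al. (2023) study this prior in SSL. Lemma 1 rests on that decomposition and on the familiar $\log n$ cap on batch estimates of information (Poole et al., 2019). Zaher et al. (2026) learn binary codes for SSL and evaluate them with the effective dimension that we use. Our proof of Theorem 3 uses a first-variation argument in the tradition of Smith (1971), with a standard integral representation of the logarithm (see Merhav & Sason, 2020).

**Geometry of the cube.** Subcube partitions are classical in query complexity (Friedgut et al., 2002; Filmus et al., 2023), as is counting conflicts between their cells. The prefix flip in Appendix B is a reflection argument that Keller & Klein (2019) used for halfspaces. The small-dictionary regime reflects the neighborliness of random polytopes (Donoho & Tanner, 2005), and we use the least-norm certificate of Fuchs (2004).

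## 3 Setting and Properties

**Notation.** We write $[n]=\{1,\dots,n\}$, and $H$, $CE$, $KL$ for entropy, cross-entropy and Kullback–Leibler divergence. Unmarked logarithms are natural. The letter $C$ denotes absolute constants that may change between occurrences. Unless stated otherwise, $n=2^m$ with $1\le m\le f$. The number of codes per sample is $K=c/n$.

**Overview of CPLearn.** The codes $w_1,\dots,w_c$ are independent and uniform in $\{\pm1\}^f$. The rows $h_i$ of the embedding matrix $\mathbf H$ give
$$\theta_i=h_i/\tau,\qquad p_{ij}=\frac{e^{\langle\theta_i,w_j\rangle}}{\sum_{l}e^{\langle\theta_i,w_l\rangle}},\qquad \bar p=\frac1n\sum_i p_i,$$
and the second views give $\theta_i'$ and $p_i'$. The temperature is $\tau=f/(\sqrt n\,\kappa)$, where $\kappa=\log\frac{1-\epsilon(c-1)}{\epsilon}$ and $\epsilon>0$ is meant to be arbitrarily small.

As in the original analysis, the backbone has infinite capacity. The vectors $\theta_i,\theta_i'$ therefore range freely over
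$$\{\theta:\|\theta\|=b\sqrt m\}\quad\text{(L2 projector)}\qquad\text{or}\qquad[-b,b]^f\quad\text{(tanh projector, with closed range)}.$$
For the L2 projector $b=\kappa/\sqrt{fm}$. In both cases $b$ is proportional to $\kappa$, so $b\to\infty$ as $\epsilon\to0$.

Up to an additive constant, the loss is
$$\mathcal L=\frac\beta n\sum_{i}CE(p_i,p_i')+\begin{cases}KL(q\|\bar p)&\text{(forward)},\\ KL(\bar p\|q)&\text{(reverse)},\end{cases}$$
where $q$ is uniform on $[c]$. The forward loss is the original objective, and the reverse loss is the variant used on ImageNet-100. We assume throughout that $0<\beta<\beta_*$, where
$$\beta_*=\frac1{1+\log c}\ \text{ (forward)},\qquad \beta_*=1\ \text{ (reverse)},\qquad\text{and we set}\quad\gamma=\min(\beta,\beta_*-\beta).$$

### 3.1 Minima of the Loss Function

We first allow arbitrary probability vectors. The following is proved in Appendix A.

**Lemma 1 (Minima).** *The loss satisfies $\mathcal L\ge\beta\log K$. Equality holds exactly when three conditions are met:*

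- ***Invariance.*** *$p_i=p_i'$ for all $i$.*
- ***Flatness.*** *Each $p_i$ is uniform on a set of $K$ codes.*
- ***Disjointness.*** *These sets partition the dictionary.*

For $K=1$ these are one-hot assignments. For the reverse loss the bound cannot extend past $\beta=1$, since one-hot assignments to distinct codes have loss $\log K$.

### 3.2 Properties of the Projector

We next ask which of these partitions the projector can approach. A vector $s\in\{0,\pm1\}^f$ defines the subcube
$$Q(s)=\{w\in\{\pm1\}^f: w_k=s_k\text{ whenever }s_k\ne0\}.$$
We call $(s_1,\dots,s_n)$ a *subcube partition* if each $s_i$ has exactly $m$ nonzero entries and the sets $Q(s_i)$ partition the cube. The leaves of any complete decision tree of depth $m$ give an example. Our main result is proved in Appendices B and C.

**Theorem 1 (Subcube collapse).** *There is an absolute constant $C_0$ such that the following holds for either loss and either projector. Suppose that*
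$$c\ge C_0\gamma^{-2}m^3\,n(n+f).$$
*Then, with probability at least $1-4e^{-f}$ over the dictionary, for every $b\ge C_0\log(n/\gamma)$ and every global minimizer there is a subcube partition $(s_i)$ such that, for all $i$,*
$$s_{ik}\theta_{ik}\ge(1-\omega)b\ \text{ whenever }s_{ik}\neq0,\qquad\sum_{k:\,s_{ik}=0}\theta_{ik}^2\le e^{-b}.$$
*Here $\omega=2\log(nb/\gamma)/b\le0.1$.*

Thus, as $\epsilon\to0$, each normalized embedding approaches a vector with $m$ entries equal to $\pm1/\sqrt m$ and all others zero. The proof also shows that the coordinates with $|\theta_{ik}|>1$ define a subcube partition for every batch within $\gamma^2/(Cnm)$ of the minimum. The near equality of their magnitudes is a finer effect, which we claim only for minimizers.

We measure dimensional collapse by
$$d_{\rm eff}=\frac{(\operatorname{tr}\mathbf H^T\mathbf H)^2}{\operatorname{tr}\big((\mathbf H^T\mathbf H)^2\big)}.$$
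It equals $f$ for identity covariance and $n-1$ for a regular simplex.

**Corollary 1 (Dimensional collapse and misalignment).** *In Theorem 1, every global minimizer satisfies*
$$d_{\rm eff}\le(1-\omega)^{-6}\frac{n}{2(n-1)}\log_2^2n,\qquad \max_{i,j}|\cos(h_i,w_j)|\le\sqrt{m/f}+e^{-b/2}.$$

*Proof.* Let $\alpha_k$ be the fraction of indices $i$ with $s_{ik}\ne0$. Two disjoint subcubes fix some coordinate with opposite signs. At most $(n\alpha_k)^2/2$ ordered pairs do so at coordinate $k$, so $\sum_k\alpha_k^2\ge2(n-1)/n$.

The matrix $\Sigma=\frac1n\sum_i\theta_i\theta_i^T$ is proportional to $\mathbf H^T\mathbf H$. It satisfies $\Sigma_{kk}\ge(1-\omega)^2b^2\alpha_k$ and $\operatorname{tr}\Sigma\le mb^2+e^{-b}\le mb^2/(1-\omega)$. The first bound follows from $\operatorname{tr}\Sigma^2\ge\sum_k\Sigma_{kk}^2$. For the second, apply Cauchy–Schwarz separately on and off the support of $s_i$. ∎

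The constant is optimal among subcube partitions. Comparing coefficients in $\sum_i\prod_k(1+s_{ik}w_k)=n$ shows that $\sum_is_i=0$ and that $\sum_is_is_i^T$ is diagonal. The batch $(s_i)$ therefore has $d_{\rm eff}=m^2/\sum_k\alpha_k^2$. A tree that queries a new coordinate at every node, which requires $f\ge n-1$, has $\sum_k\alpha_k^2=2(n-1)/n$. For $n=64$ this gives $d_{\rm eff}\approx18.3$, although the algebraic rank is 63. A tree that queries the same six coordinates on every path has rank 6. In both cases the features are perfectly decorrelated, so a diagonal covariance does not rule out this collapse.

The lower bound on $c$ cannot be dropped, as we prove in Appendix D.

**Theorem 2 (Bundles).** *Consider the L2 projector with either loss. Let $K$ be an integer, let $n^{-1/2}\le\eta\le\frac12$, and suppose that $c\log c\le\eta^2nf/C$. With probability at least $1-1/c$, every limit point $(u_i)$ of the optimal directions $(h_i/\|h_i\|)$ as $\epsilon\to0$ satisfies*
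$$\Big\|u_i-\frac1{\sqrt{Kf}}\sum_{j\in A_i}w_j\Big\|^2\le C\eta\quad\text{for all }i,\qquad d_{\rm eff}\ge\frac1{C\eta},$$
*for some partition of the dictionary into sets $A_i$ of size $K$.*

Sums of codes are the *bundles* of hyperdimensional computing (Kanerva, 2009). To compare the two theorems, take $n=f\to\infty$, $\beta=\beta_*/2$, a fixed $\alpha\in(0,1)$ and a sufficiently small $\epsilon$. With about $n^{2-\alpha}$ codes, the effective dimension is at least $n^{\alpha/2-o(1)}$. With $n^{2+\alpha}$ codes, it is at most $(\frac12+o(1))\log_2^2n$.

### 3.3 Practical Considerations

Training uses a fixed temperature and fresh minibatches. For the tanh projector we can treat both in the infinite-dictionary limit.

Fix $n$, $f$ and $b$. The quantity $\mathcal L-\beta\log c$ is jointly continuous in the embeddings and in the empirical law of the codes. As $c\to\infty$ it therefore converges, almost surely and uniformly, to its value for the *complete dictionary*, which contains every sign vector once. Put
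$$a=\tanh b,\qquad\phi(x)=\tfrac{1+x}2\log(1+x)+\tfrac{1-x}2\log(1-x).$$
The next two results are proved in Appendices E and F.

**Proposition 1 (Any temperature).** *Consider the tanh projector and the complete dictionary, with any $b>0$. Among batches with $\bar p=q$, the minimizers of the invariance term are exactly $\theta_i=\theta_i'=bs_i$ with $(s_i)$ a subcube partition. For either loss, every limit point of global minimizers as $\beta\to0$ has this form.*

For minibatches, we describe a perfectly invariant encoder by the law $\mu$ of its output in $[-b,b]^f$. Let $\mathcal J(\mu)$ be the expected reverse loss for the complete dictionary, minus $\beta f\log2$, when the $\theta_i=\theta_i'$ are drawn independently from $\mu$. This model ignores the coupling of samples through batch normalization.

**Theorem 3 (Random minibatches).** *For every integer $n\ge2$, every $\beta\in(0,1)$ and every $b>0$, there is an integer $k=k(n,\beta,b)\ge0$ such that the following hold for all $f>k$:*

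- ***Sparsity.*** *Every minimizer of $\mathcal J$ is supported on vectors in $\{0,\pm b\}^f$ with $k$ or $k+1$ nonzero entries.*
- ***Collapse at no cost.*** *Some minimizer uses only the first $k+1$ coordinates, and $\min\mathcal J$ does not depend on $f$.*

*For fixed $\beta$ and $b$, we have $k=(1+o(1))\log n/\phi(a)$ as $n\to\infty$.*

Here sparsity is forced, while dimensional collapse is only permitted. Choosing the active coordinates uniformly at random gives an isotropic minimizer with the same loss.

## 4 Relation to the Experiments

We report no new experiments. The ResNet-8 runs of Sansone et al. (2024) with $c=16384$ use $\beta=0.05$, which is below $\beta_*\approx0.093$. Their ImageNet-100 runs use the reverse loss with $\beta=0.25$. Lemma 1 applies to both, so the ideal assignments in these runs are spread over many codes.

Theorem 1 does not cover these runs. On CIFAR-10 the dictionary has size $c=2nf$, and $\epsilon=10^{-8}$ gives $b\approx0.66$ for the L2 projector. Both are below our thresholds, so there is no conflict with the reported spectra. The theorem shows that this good behavior cannot be guaranteed by taking $c$ arbitrarily large and $\epsilon$ arbitrarily small.

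## 5 Conclusions

When codes outnumber samples and $\beta<\beta_*$, the CPLearn loss asks the batch to partition the dictionary. At low temperature, the projector does this with bundles when the cells are smaller than the dimension, and with subcubes when they are much larger. The second regime has polylogarithmic effective dimension.

We leave open the exact transition point, the need for the $n^2$ term in Theorem 1 when $n\gg f$, fixed batches whose size is not a power of two, and the forward loss with $\beta\ge\beta_*$. Our results concern global minimizers and do not describe training dynamics.

## Appendix A: Minima of the Loss

Let $\mathbb P$ be the uniform measure on the cube. Let $\hat{\mathbb P}$ and $\hat{\mathbb E}$ denote averages over $j\in[c]$, where a subset of the cube is identified with the indices of the codes it contains. Set $\xi=\gamma/(C_1m)$. The constants $C$ in Appendices A–C do not depend on $C_1$ or $C_0$. We choose $C_1$ large, and then $C_0$ larger.

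Write $X_i(j)=cp_{ij}$ and $\bar X=\frac1n\sum_iX_i$. Draw $I$ uniformly from $[n]$, and then $J$ from $p_I$. Assign each code $j$ to an index $i$ maximizing $p_{ij}$, and let $A_i$ be the set of codes assigned to $i$. Define
$$U(x)=x\log x-x+1,\qquad V(x)=x-1-\log x,$$
and let $\psi=V-\beta U$ for the forward loss and $\psi=(1-\beta)U$ for the reverse loss. Since $H(J|I)=\log K-KL(\bar p\|q)+H(I|J)$, the excess loss is
$$\mathcal E:=\mathcal L-\beta\log K=\frac\beta n\sum_iKL(p_i\|p_i')+\beta H(I|J)+\hat{\mathbb E}\psi(\bar X).\tag{1}$$

**Lower bound.** For $z_0\ge1$ and $z\le z_0$, we have $U'(z)/V'(z)=z\log z/(z-1)\le1+\log z_0$. Integrating from 1 gives $U(z)\le(1+\log z_0)V(z)$. Also $U(z)\ge(\sqrt z-1)^2$, because $\log z\ge2-2/\sqrt z$.

The remainder $\psi(x)-\psi(y)-\psi'(y)(x-y)$ equals $V(x/y)-\beta yU(x/y)$ for the forward loss and $(1-\beta)yU(x/y)$ for the reverse loss. If $0\le x\le c$ and $|y-1|\le4\xi$, it is thus at least
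$$(\beta_*-\beta-C\xi)\,U(x/y)\ge\tfrac\gamma3(\sqrt x-\sqrt y)^2.$$
For a function $Y$ on $[c]$ with $|Y-1|\le4\xi$, define
$$D(Y)=H(I|J)+\hat{\mathbb E}\big(\sqrt{\bar X}-\sqrt Y\big)^2,\qquad d_i(Y)=\hat{\mathbb E}\big(\sqrt{X_i}-\sqrt{nY}\,1_{A_i}\big)^2.$$
Then (1) gives
$$\mathcal E\ge\hat{\mathbb E}\psi(Y)+\hat{\mathbb E}[\psi'(Y)(\bar X-Y)]+\tfrac\gamma3D(Y),\qquad\text{and in particular}\quad\mathcal E\ge\tfrac\gamma3D(1).\tag{2}$$

**Flatness.** Let $\rho(j)=\max_i\Pr(I=i|J=j)$. Pointwise,
$$\sum_i\big(\sqrt{X_i}-\sqrt{n\bar X}\,1_{A_i}\big)^2=2n\bar X(1-\sqrt\rho)\le n\bar X\log(1/\rho).$$
Moreover $\hat{\mathbb E}[\bar X\log(1/\rho)]\le H(I|J)$. Using $(x+y)^2\le2x^2+2y^2$ and $1-\rho\le\log(1/\rho)$, we obtain
$$\sum_id_i(Y)\le2nD(Y),\qquad\Pr(J\notin A_I)\le H(I|J).\tag{3}$$

By (2), $\mathcal E\ge0$. If $\mathcal E=0$, then (3) gives $X_i=n1_{A_i}$, and (1) gives $p_i=p_i'$. The converse follows from (1). This proves Lemma 1. ∎

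## Appendix B: Flat Softmax Distributions

**The dictionary.** Under the assumption on $c$ in Theorem 1, each of the following events fails with probability at most $e^{-f}$.

**(E1)** *Every intersection $B$ of two halfspaces, open or closed, satisfies $|\hat{\mathbb P}(B)-\mathbb P(B)|\le\xi(\mathbb P(B)+1/n)$.*

For a class of VC dimension $d$, this holds with probability $1-e^{-t}$ once $c\ge Cn\xi^{-2}(d\log n+t)$ (Li et al., 2001). Here $d\le Cf$. Note that a subcube is the intersection of the cube with one halfspace.

**(E2)** *For every $T\subseteq[c]$ with $|T|\le4K$ and every $r\in\mathbb R^f$, we have $\sum_{j\in T}\langle r,w_j\rangle^2\le CmK\|r\|^2$.*

A random $f\times|T|$ sign matrix has norm at most $C(\sqrt f+\sqrt{|T|}+t)$ with probability $1-2e^{-t^2}$ (Vershynin, 2018, Theorem 4.4.5). Take a union bound over the at most $e^{CmK}$ sets $T$, and use $K\ge f$.

**(E3)** *If subcubes $Q_1,\dots,Q_n$ of codimension $m$ do not partition the cube, then $\hat{\mathbb P}(\sum_i1_{Q_i}\ne1)\ge1/(2n)$.*

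The function $\sum_i1_{Q_i}-1$ is a nonzero multilinear polynomial of degree at most $m$. It remains nonzero after fixing all variables outside a monomial of top degree. It is therefore nonzero on at least a fraction $2^{-m}=1/n$ of the cube. By the Chernoff bound, (E3) fails with probability at most $(2f)^{mn}e^{-K/8}$. This suffices because $n\log(2f)\le n\log n+2f$.

**(E4)** *Some subcube partition has $\chi^2:=\frac1n\sum_i(n\hat{\mathbb P}(Q_i)-1)^2\le6m/K$.*

Partition the cube by the values of $m$ fixed coordinates. Then $\mathbb E\chi^2\le1/K$, and changing one code changes $\chi$ by at most $\sqrt{2n}/c$. By McDiarmid's inequality, $\chi>(1+\sqrt{2m})/\sqrt K$ has probability at most $e^{-2m}$. The $\lfloor f/m\rfloor$ disjoint blocks of coordinates give independent trials.

**Lemma 2 (Flat implies subcube).** *Assume (E1) and (E2). Let $g(w)=\langle\theta,w\rangle-t$ and $A\subseteq[c]$ satisfy*
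$$0.9\le n\hat{\mathbb P}(A)\le1.1,\qquad\delta:=n\hat{\mathbb E}(e^{g/2}-1_A)^2\le\xi.$$
*Put $s_k=\operatorname{sign}(\theta_k)1_{|\theta_k|>1}$, $r_k=\theta_k1_{|\theta_k|\le1}$ and $g_0=\langle\theta,s\rangle-t$. Then $s$ has exactly $m$ nonzero entries, and*
$$g_0^2+\|r\|^2\le C\delta,\qquad n\hat{\mathbb P}(A\triangle Q(s))\le Cm\delta.$$

*Proof.* Write $Q=Q(s)$ and $R=\langle r,w\rangle$. Then $g=g_0+R$ on $Q$, and $g<g_0+R-2$ off $Q$. Define
$$M=\{|g|\le1\},\qquad F=\{g>1\}\cup\{-5\le g<-1\}.$$
On $F\cup(A\triangle M)$ we have $|e^{g/2}-1_A|\ge e^{-5/2}$, so
$$n\hat{\mathbb P}\big(F\cup(A\triangle M)\big)\le e^5\delta.\tag{4}$$
By (E1), $n\mathbb P(F)\le C\xi$ and $0.8\le n\mathbb P(M)\le1.2$.

*Most of $M$ lies in $Q$.* Order the support of $s$. Consider the points of $M$ whose first disagreement with $s$ is at position $l$. They have measure at most $2^{-l}$. Correcting that coordinate raises $g$ by more than 2, which maps them injectively into $F$. Summing over $l$ gives
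$$\mathbb P(M\setminus Q)\le(m+4)\mathbb P(F)+2^{-m-4}\le0.1/n.$$
Hence $\mathbb P(M\cap Q)\ge0.7/n$.

*Most of $Q$ lies in $M$.* Regard $R$ as a walk over the coordinates outside the support of $s$, with steps of size at most 1. If $R>1$, the first partial sum above 1 lies in $(1,2]$. Flipping the coordinates of that prefix preserves $Q$ and lowers $g$ by an amount in $(2,4]$. The map is injective, since in the image the prefix ends at the first partial sum below $-1$.

This sends $M\cap Q\cap\{R>1\}$ into $\{-5\le g<-1\}$. The symmetric map sends $M\cap Q\cap\{R<-1\}$ into $\{g>1\}$. Therefore
$$\mathbb P(M\cap Q\cap\{|R|>1\})\le\mathbb P(F).$$
In particular, some point of $M\cap Q$ has $|R|\le1$, so $|g_0|\le2$. Thus $Q\cap\{R\ge-1\}\subseteq M\cup F$, and it follows that $\mathbb P(Q\cap\{R>1\})\le2\mathbb P(F)$. By the symmetry of $R$ on $Q$, the same bound holds for $Q\cap\{R<-1\}$. Hence $\mathbb P(Q\setminus M)\le3\mathbb P(F)$.

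We now have $0.7\le n\mathbb P(Q)\le1.3$. Since $n\mathbb P(Q)$ is a power of two, it equals 1, and $s$ has $m$ nonzero entries. By (E1) and (4), also $n\hat{\mathbb P}(Q\setminus A)\le C\xi$.

*The remaining coordinates are small.* Since $\mathbb ER^4\le3\|r\|^4$, the Paley–Zygmund inequality shows that each set $Q\cap\{\pm R\ge\|r\|/2\}$ has measure at least $3/(32n)$. On one of them, $|g|\ge|g_0|+\|r\|/2$. By (E1) and the bound on $Q\setminus A$, its intersection with $A$ has empirical measure at least $1/(20n)$. As $|e^{g/2}-1|\ge\min(|g|,1)/3$,
$$\delta\ge\tfrac1{180}\min\big(|g_0|+\|r\|/2,\,1\big)^2.$$
This gives $g_0^2+\|r\|^2\le C\delta$, and in particular $|g_0|\le\frac12$.

*Few codes are misplaced.* A code in $A\triangle Q$ with $|R|\le\frac12$ lies in $A\triangle M$, so there are at most $e^5\delta K$ such codes. Applying (E2) to $A\cup Q$ bounds the number with $|R|>\frac12$ by $CmK\|r\|^2\le CmK\delta$. ∎

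## Appendix C: Subcube Collapse Theorem

Assume (E1)–(E4). For a subcube partition $\mathcal Q$ with cells $Q_i=Q(s_i)$, put $v_i=n\hat{\mathbb P}(Q_i)\in[1-2\xi,1+2\xi]$. Let $Y_{\mathcal Q}$ equal $1/v_i$ on $Q_i$.

**Upper bound.** We claim that the batch $\theta_i=\theta_i'=bs_i$, which is feasible for both projectors, has
$$\mathcal E\le\hat{\mathbb E}\psi(Y_{\mathcal Q})+Cmbe^{-2b}.\tag{5}$$
Let $\pi_i(w)=\prod_{k:s_{ik}\ne0}\frac{1+as_{ik}w_k}2$, which is proportional to $e^{b\langle s_i,w\rangle}$. It is the probability that $w$ lands in $Q_i$ when its coordinates are flipped independently with probability $(1-a)/2\le e^{-2b}$. Hence $\sum_i\pi_i=1$, and $\pi_i\ge1-me^{-2b}$ on $Q_i$.

The function $\pi_i$ is constant on each of the $n$ subcubes $Q'$ that fix the same coordinates as $Q_i$. These $n$ values $\pi_i(Q')$ sum to 1. Therefore $X_i=n\pi_i/z_i$, where
$$z_i=\sum_{Q'}n\hat{\mathbb P}(Q')\,\pi_i(Q')=v_i+O(me^{-2b}).$$
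So $\bar X=\sum_i\pi_i/z_i=Y_{\mathcal Q}+O(me^{-2b})$ uniformly. Since cross-entropy dominates entropy,
$$H(I|J)\le\frac1n\sum_i\sum_{Q'}\frac{n\hat{\mathbb P}(Q')}{z_i}\,\pi_i(Q')\log\frac1{\pi_i(Q')}\le2m\,H\big(\mathrm{Bernoulli}(\tfrac{1-a}2)\big)\le Cmbe^{-2b}.$$
Together with (1), this proves (5).

**A minimizer defines a partition.** Apply (5) to the partition in (E4), for which $\hat{\mathbb E}\psi(Y_{\mathcal Q})\le C\chi^2$. By the assumptions on $c$ and $b$,
$$\min\mathcal E\le Cm/K+Cmbe^{-2b}\le\gamma\xi/(48n).$$
Take any batch with $\mathcal E\le\gamma\xi/(24n)$. By (2) and (3), $\sum_id_i(1)\le\xi/4$. Since $\hat{\mathbb E}X_i=1$, the triangle inequality gives $|(n\hat{\mathbb P}(A_i))^{1/2}-1|\le d_i(1)^{1/2}$.

Lemma 2 therefore applies with $e^{g}=X_i/n$, $A=A_i$ and $\delta=d_i(1)$. It gives vectors $s_i,r_i$ and subcubes $Q_i=Q(s_i)$ of codimension $m$ with
$$\sum_i\hat{\mathbb P}(A_i\triangle Q_i)\le Cm\xi/n<1/(2n).$$
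The sets $A_i$ partition $[c]$, so $\sum_i1_{Q_i}=1$ outside these symmetric differences. By (E3), the $Q_i$ form a subcube partition $\mathcal Q$.

**Local growth.** Put $Y=Y_{\mathcal Q}$ and $D=D(Y)$. Apply Lemma 2 again, now with $e^g=v_iX_i/n$. This leaves $s_i$ and $r_i$ unchanged. The new error is
$$\delta_i=v_i\,\hat{\mathbb E}\big(\sqrt{X_i}-\sqrt{n/v_i}\,1_{A_i}\big)^2\le3d_i(1)+C\xi^2\le\xi,$$
so the lemma does apply. Since $Y=1/v_i$ on $Q_i$, it gives
$$\delta_i\le3d_i(Y)+C\xi^2n\hat{\mathbb P}(A_i\setminus Q_i)\le3d_i(Y)+Cm\xi^2\delta_i.$$
Hence $\delta_i\le6d_i(Y)$, and $\sum_i\delta_i\le12nD$ by (3). With $B=\bigcup_i(A_i\setminus Q_i)$, the lemma now yields
$$\|r_i\|^2\le CnD,\qquad\hat{\mathbb P}(B)\le CmD.\tag{6}$$

Let $\ell=\Pr(w_J\notin Q_I)$. Using (3) and $\bar X\le2Y+2(\sqrt{\bar X}-\sqrt Y)^2$, we get
$$\ell\le\Pr(J\notin A_I)+\hat{\mathbb E}[\bar X1_B]\le CmD.\tag{7}$$
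The linear term in (2) equals $\sum_i\psi'(1/v_i)\,[\Pr(w_J\in Q_i)-\Pr(I=i)]$. Since $|\psi'(1/v_i)|\le C\xi$, its absolute value is at most $C\xi\ell\le\gamma D/6$. Thus
$$\mathcal E\ge\hat{\mathbb E}\psi(Y_{\mathcal Q})+\gamma D/6.$$

**Magnitudes.** For a global minimizer, compare this with (5) for the same partition. We obtain $D\le C\gamma^{-1}mbe^{-2b}$. By (6) and the assumption on $b$, $\|r_i\|^2\le e^{-b}$.

Fix $k$ with $s_{ik}\ne0$, and let $Q'$ be $Q_i$ with coordinate $k$ reversed. By (E1), the set $Q'\cap\{\langle r_i,w\rangle\ge0\}$ has empirical measure at least $1/(3n)$. On it, $v_iX_i/n\ge e^{-1/2-2|\theta_{ik}|}$, because $|g_0|\le\frac12$. Its mass under $p_i$ is at most $n\ell$, so (7) gives
$$e^{-2|\theta_{ik}|}\le Cnm^2\gamma^{-1}be^{-2b}\le(nb/\gamma)^4e^{-2b}.$$
This is $s_{ik}\theta_{ik}\ge(1-\omega)b$. ∎

## Appendix D: Bundle Theorem

Let $W_T$ be the matrix of the codes indexed by $T$. The hypothesis reads $f\ge C\eta^{-2}K\log c$. With probability at least $1-1/c$, the following three properties hold.

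1. For all $|T|\le2K$, we have $\|W_T^TW_T/f-\mathrm{Id}\|\le\eta$. This is the restricted isometry property, which fails with probability at most $2e^{-\eta^2f/C}$ (Baraniuk et al., 2008).
2. We have $\|\sum_jw_j\|\le2\sqrt{cf}$. By concentration of the norm, this fails with probability at most $2e^{-f/C}$ (Vershynin, 2018, Theorem 3.1.1).
3. Split $[c]$ into $n$ fixed blocks $T$ of size $K$, and put $x_T=W_T(W_T^TW_T)^{-1}\mathbf 1$. Then $\langle x_T,w_j\rangle\le\eta$ for all $j\notin T$. Indeed, when $W_T$ satisfies the first property, $\|x_T\|^2\le K/((1-\eta)f)$. Conditionally on $W_T$, Hoeffding's inequality bounds the failure probability for each of the at most $nc$ pairs $(T,j)$ by $e^{-\eta^2f/(4K)}$.

Since $\langle x_T,w_j\rangle=1$ on $T$, the direction $x_T/\|x_T\|$ gives equal scores to the codes in $T$. All other scores are lower by at least $\Gamma=(1-\eta)^{3/2}\sqrt{f/K}$.

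Fix the dictionary and let the radius $\sigma=b\sqrt m$ tend to infinity. By (1), these $n$ directions have $\mathcal E=O(\sigma e^{-\sigma\Gamma})$. By (2) and (3), minimizers therefore satisfy $\sum_id_i(1)=O(\sigma e^{-\sigma\Gamma})$.

Pass to a subsequence on which the directions converge to $(u_i)$ and the sets $A_i$ are constant. Then $X_i\to n$ on $A_i$, and $X_i=O(\sigma e^{-\sigma\Gamma})$ off $A_i$. Hence $|A_i|=K$. Taking logarithms of ratios and dividing by $\sigma$ gives
$$\langle u_i,w_j-w_{j'}\rangle\ge\Gamma\qquad(j\in A_i,\ j'\notin A_i).$$

Put $B_i=(Kf)^{-1/2}\sum_{j\in A_i}w_j$. The first property gives $\|B_i\|^2\le1+\eta$ and $|\langle B_i,B_{i'}\rangle|\le\eta$ for $i\ne i'$. The second gives $\|\frac1{n-1}\sum_{i'\ne i}B_{i'}\|\le C/\sqrt n\le C\eta$. Averaging the last display over $j$ and $j'$ thus yields $\langle u_i,B_i\rangle\ge1-C\eta$, so $\|u_i-B_i\|^2\le C\eta$.

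It follows that $\langle u_i,u_{i'}\rangle^2\le C\eta$ for $i\ne i'$. Therefore $d_{\rm eff}=n^2/\sum_{i,i'}\langle u_i,u_{i'}\rangle^2\ge1/(C\eta)$. ∎

## Appendix E: Matched Prior at Any Temperature

For the complete dictionary, the softmax is a product distribution. Its density with respect to $\mathbb P$ is
$$X_\theta(w)=\prod_k(1+w_k\tanh\theta_k),$$
and its entropy is $f\log2-\sum_k\phi(\tanh\theta_k)$.

Put $y_{ik}=\tanh(\theta_{ik})/a\in[-1,1]$. The condition $\bar p=q$ says that $\sum_i\prod_k(1+ay_{ik}w_k)=n$ on the cube. By multilinearity this is a polynomial identity. Rescaling $w$ shows that it is equivalent to
$$\sum_i\prod_k(1+y_{ik}w_k)=n.\tag{8}$$
All terms of (8) are nonnegative on the cube. Choosing $w$ to agree with the signs of $y_i$ gives $\prod_k(1+|y_{ik}|)\le n$. Since $2^y\le1+y$ on $[0,1]$, we get $\sum_k|y_{ik}|\le m$.

The function $\phi$ is even and strictly convex, with $\phi(0)=0$. Therefore
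$$CE(p_i,p_i')\ge H(p_i)\ge f\log2-\phi(a)\sum_k|y_{ik}|\ge f\log2-m\phi(a).$$
Equality holds exactly when $\theta_i'=\theta_i$ and $y_i\in\{0,\pm1\}^f$ has $m$ nonzero entries. For such vectors, (8) says precisely that $(y_i)$ is a subcube partition.

Finally, compare a global minimizer with one of these batches. Its prior term is $O(\beta)$, and its invariance term is no larger than theirs. The statement about $\beta\to0$ follows by continuity. ∎

## Appendix F: Random Minibatches

**Reduction to a convex problem.** Let $\nu_\theta$ be the law of $X_\theta(w)$ for uniform $w$. Put $\nu_\mu=\int\nu_\theta\,d\mu(\theta)$, and let $\mathcal N_f$ be the set of all such laws. These sets are convex, weakly compact and increasing in $f$. For independent $N_1,\dots,N_n\sim\nu$ with average $\bar N$, define
$$\Phi(\nu)=-\beta\,\mathbb E[N_1\log N_1]+\mathbb E[\bar N\log\bar N].$$
The objective $\mathcal J(\mu)$ is the same expression with $N_i$ replaced by $X_{\theta_i}(w)$, for one common $w$.

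A bounded positive variable $Z$ with mean 1 satisfies
$$\mathbb E[Z\log Z]=\int_0^\infty\big(\mathbb Ee^{-tZ}-e^{-t}\big)\,t^{-2}dt.$$
This follows from $x\log x=\int_0^\infty(e^{-tx}-1+x-xe^{-t})t^{-2}dt$, whose two sides have the same second derivative and vanish at 0 and 1.

Since $\mathbb Ee^{-t\bar N}=(\int e^{-tz/n}d\nu)^n$ and $n\ge2$, the functional $\Phi$ is strictly convex. The variables $X_{\theta_i}(w)$ are independent given $w$, so Jensen's inequality in $w$ gives $\mathcal J(\mu)\ge\Phi(\nu_\mu)$. Equality holds if $\mu$ is invariant under sign changes of the coordinates, and randomizing the signs does not change $\nu_\mu$. Hence $\min\mathcal J=\min_{\mathcal N_f}\Phi$, and every minimizer $\mu$ induces the unique minimizer $\nu$ of $\Phi$ on $\mathcal N_f$.

Let $S>0$ be a sum of $n-1$ independent samples from $\nu$, independent of $w$. Define
$$G(\theta)=\mathbb E\big[(X_\theta+S)\log(X_\theta+S)-\beta X_\theta\log X_\theta\big].$$
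The derivative of $\Phi$ at $\nu$ towards $\nu_\theta$ is $G(\theta)-\int G\,d\mu$, and it is nonnegative. Thus $\mu$ is supported on minimizers of $G$.

**Every coordinate is zero or saturated.** Vary one coordinate $\theta_1$ and put $x=\tanh|\theta_1|\in[0,a]$. Let $Z$ be the product of the other factors of $X_\theta$, and put $\rho=Z/(Z+S)\in(0,1)$. Averaging over $w_1$ shows that, up to a term independent of $x$, $G$ equals
$$\mathbb E[(Z+S)\phi(x\rho)]-\beta\phi(x)=\sum_{r\ge1}\frac{\lambda_r\,x^{2r}}{2r(2r-1)},\qquad\lambda_r=\mathbb E[Z\rho^{2r-1}]-\beta.\tag{9}$$
The $\lambda_r$ decrease strictly to $-\beta$. Let $r_0$ be the first index with $\lambda_{r_0}\le0$, and divide the derivative of (9) by $x^{2r_0-1}$. Negative powers of $x$ then have positive coefficients, and positive powers have negative coefficients. The quotient is strictly decreasing, so (9) has no local minimum in $(0,a)$. Every minimizer of $G$ therefore lies in $\{0,\pm b\}^f$.

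**At most two support sizes.** Let $G_l$ be the value of $G$ at such a vector with $l$ nonzero entries, and put $Z_l=\prod_{j\le l}(1+aw_j)$. These definitions make sense for all $l\ge0$. By (9),
$$\Delta_l:=G_{l+1}-G_l=\mathbb E\Big[(Z_l+S)\,\phi\Big(\frac{aZ_l}{Z_l+S}\Big)\Big]-\beta\phi(a).$$
The integrand is a perspective of $\phi$, so it is jointly convex in $(Z_l,S)$. It is strictly convex in $Z_l$ because $S>0$. As $(Z_l)$ is a martingale with nonzero increments, $\Delta_l$ increases strictly. Hence $G_l$ has at most two minimizers, and they are consecutive.

**Independence of the dimension.** Let $\tilde{\mathbb E}$ denote expectation weighted by $Z_l$. Under it, $\log Z_l$ is a sum of $l$ independent bounded variables of mean $\phi(a)>0$, and
$$\Delta_l=\tilde{\mathbb E}[\phi(a\rho)/\rho]-\beta\phi(a),\qquad\rho=Z_l/(Z_l+S).\tag{10}$$
The function $\phi(a\rho)/\rho$ increases from 0 to $\phi(a)$ on $(0,1]$.

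By Jensen's inequality, replacing $S$ by its mean $n-1$ can only lower $\Delta_l$. After this replacement, $\rho\to1$ in probability as $l\to\infty$. Since $\beta<1$, there is $l_0=l_0(n,\beta,b)$ such that $\Delta_l>0$ for all $l\ge l_0$, whatever $\nu$ is. By the law of large numbers, we may take $l_0\le(1+o(1))\log n/\phi(a)$ as $n\to\infty$.

For every $f>l_0$, the optimal law thus lies in $\mathcal N_{l_0}$. By uniqueness it is one fixed law $\nu^*$. Let $k\le l_0$ be the smallest minimizer of $G_l$ for $\nu^*$. Then $\nu^*$ is a mixture of the laws of $Z_k$ and $Z_{k+1}$, so it is feasible and optimal for every $f>k$. This proves sparsity.

Now take the same mixture of the uniform laws on $\{\pm b\}^k$ and $\{\pm b\}^{k+1}$, padded with zeros. It is invariant under sign changes and induces $\nu^*$. It therefore minimizes $\mathcal J$, which proves the second claim.

**Size of $k$.** The upper bound follows from $k\le l_0$. For the lower bound, suppose that $(k+1)\phi(a)\le(1-2\zeta)\log n$ for some $\zeta>0$ along a sequence $n\to\infty$. Chebyshev's inequality under $\tilde{\mathbb E}$ gives
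$$\mathbb E\big[Z_l1_{Z_l>n^{1-\zeta}}\big]\to0\qquad\text{for }l\in\{k,k+1\}.$$
Split each summand of $S$ according to whether it exceeds $n^{1-\zeta}$. The large parts have total mean $o(n)$, and the small parts have total variance at most $n^{2-\zeta}$. Hence $S/n\to1$ in probability. In (10) with $l=k$, it follows that $\rho\to0$ in probability, so $\Delta_k\to-\beta\phi(a)<0$. This contradicts the fact that $k$ minimizes $G_l$. ∎
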